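# Fitting a Generalized Bradley-Terry Model: The Multiplicative Algorithm Can Need Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lin and Weng estimate individual skills from team results by a multiplicative algorithm. Under an assumption on the data, they show that its limit points are stationary. We study how far this guarantee can be strengthened. Under the same assumption, with $m$ comparisons, the error after $t$ sweeps is $O(t^{-\gamma})$ for $\gamma=2^{-5m}$, and no exponent better than $2^{-\Omega(m)}$ holds in the worst case. For the lower bound we construct data on $k$ individuals, with polynomially many games, whose likelihood has a single stationary point. Started from equal skills, the algorithm ranks the best individual behind about half of the others from sweep $O(\log k)$ until sweep $2^{2^{\Omega(k)}}$.

## 1 Introduction

Huang, Lin and Weng [11] extended the Bradley-Terry model [3] from individuals to teams. There are $k$ individuals with skills $p_s>0$. A team $A$ has strength $q(A)=\sum_{s\in A}p_s$, and for disjoint teams

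$$P(A\text{ beats }B)=\frac{q(A)}{q(A)+q(B)}.$$

The data consist of $m$ comparisons. In the $i$th, team $I_i^+$ beats team $I_i^-$ a total of $r_i\ge0$ times and loses $r_i'\ge0$ times. Put $I_i=I_i^+\cup I_i^-$, $q_i^\pm=q(I_i^\pm)$ and $q_i=q(I_i)$. Skills are estimated by minimizing

$$l(p)=-\sum_{i=1}^m\Big(r_i\log\frac{q_i^+}{q_i}+r_i'\log\frac{q_i^-}{q_i}\Big)\tag{1}$$

subject to $\sum_sp_s=1$. A positive $p$ with $\nabla l(p)=0$ is a *stationary point*. The following method is Algorithm 2 of [11], with its iterations grouped into sweeps.

**Algorithm 1.** Start from a positive $p^0$. To obtain $p^{t+1}$ from $p^t$, go through $s=1,\dots,k$, each time replacing $p_s$ by $p_sa_s/b_s$, where

$$a_s=\sum_{i:s\in I_i^+}\frac{r_i}{q_i^+}+\sum_{i:s\in I_i^-}\frac{r_i'}{q_i^-},\qquad b_s=\sum_{i:s\in I_i}\frac{r_i+r_i'}{q_i}\tag{2}$$

are evaluated at the current point. Then normalize.

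The update commutes with scaling, so the timing of the normalization does not matter. The main theorem of [11] says that every limit point is stationary under the following condition.

**Assumption 1.** For each individual $s$, the comparisons in which $\{s\}$ is a side with a positive number of wins together involve all individuals.

For comparisons between single individuals, Algorithm 1 goes back to Zermelo [18], and its global convergence is treated in [13]. Linear rates in that case are proved in [17] for simultaneous updates, and locally in [10] for cyclic updates. For teams, the journal version [12] adds global convergence in special cases, but we know of no published rate. Since (1) is not convex, one might expect spurious stationary points to be the only serious obstacle.

In this paper we show that there is another obstacle. Section 2 proves that under Assumption 1 the whole sequence converges, with error $O(t^{-2^{-5m}})$. Sections 3 and 4 contain the main result. We construct data satisfying Assumption 1, with a unique stationary point and with all estimated skills within a factor of 9. On these data Algorithm 1, started from equal skills, needs doubly exponentially many sweeps to settle on the best individual. The same data show that the worst-case exponent is $2^{-\Theta(m)}$.

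Several ingredients are known. The upper bound combines the Łojasiewicz method for descent algorithms [1, 2] with an estimate of Ein and Lazarsfeld [8]. For polynomials, explicit exponents were obtained in [5]. Repeated squaring is a classical source of bad exponents [14], and similar chains slow down alternating projections [6]. Sublinear convergence of EM in singular mixtures is studied in [7]. Our squaring step uses the pencil of conics of the braid arrangement, a standard example in the study of critical points of products of linear forms [4, 9]. The new work is to realize exact repeated squaring by game results, to do so under Assumption 1 with no extra stationary point, and to follow the algorithm from the uniform start.

## 2 Convergence Rate of Algorithm 1

We measure progress in the coordinates $w=\log p$, without normalizing. Throughout, $\|\cdot\|$ is the maximum norm and $N=\sum_i(r_i+r_i')$.

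**Lemma 1.** *Put $\theta=a_s/b_s$. The update of $s$ decreases $l$ by at least $p_sb_s(\theta\log\theta-\theta+1)\ge0$. Suppose that a sweep moves $w$ to $w+\Delta$, and that all its updates have $p_sb_s\ge\kappa$ and $1/\Gamma\le\theta\le\Gamma$. Then*

$$l(w)-l(w+\Delta)\ge c\kappa\|\Delta\|^2,\qquad \|\nabla_wl(w)\|\le CN\|\Delta\|,$$

*where $c,C>0$ depend only on $\Gamma$.*

*Proof.* Let $A\ni s$ be a team and $\tau=p_s/q(A)$. The update changes $\log q(A)$ by $\log(1-\tau+\tau\theta)$, which lies between $\tau\log\theta$ and $\tau(\theta-1)$. Hence $l$ changes by at most $p_sb_s(\theta-1)-p_sa_s\log\theta$. This is the first claim. It gives the first inequality because $\theta\log\theta-\theta+1\ge c(\log\theta)^2$ on $[1/\Gamma,\Gamma]$.

When $s$ is updated, $\partial l/\partial w_s=p_sb_s(1-\theta)$, and $p_sb_s\le N$. Since the start of the sweep, each fraction $p_s/q(A)$ has changed by at most $2\|\Delta\|$. So $\partial l/\partial w_s$ has changed by at most $4N\|\Delta\|$. ∎

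Next we bound how flat $l$ can be at a stationary point. We use two published results.

* **Łojasiewicz's inequality [16].** If $F$ is analytic near a point where it vanishes, then $|F|^{\tau}\le C\|\nabla F\|$ nearby, for some $\tau<1$. The holomorphic case follows by taking real and imaginary parts.
* **The Ein–Lazarsfeld bound [8, Theorem (i)].** Let forms of degree $d$, not all zero, generate an ideal sheaf on $\mathbb P^n_{\mathbb C}$. Then every component of the exceptional divisor of its normalized blow-up has multiplicity at most $d^n$.

The idea of reading exponents from this blow-up comes from [15].

**Lemma 2.** *Let $p^*$ be a stationary point and $D\ge2^{k+3m}$ an integer. Near $p^*$,*

$$|l(p)-l(p^*)|^{D/(D+1)}\le C\|\nabla l(p)\|.$$

*Proof.* Write $l=\sum_{i=1}^Jc_i\log L_i$ with linear forms $L_i$ and $J\le3m$. The function $F=l-l(p^*)$ extends holomorphically near $p^*$. Let $G(p,u)$ be the vector of the polynomials

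$$u_iL_i(p)-1\quad(i\le J),\qquad \sum_ic_iu_i\,\partial L_i/\partial p_s\quad(s\le k).$$

Near the point $(p^*,u^*)$ with $u_i^*=1/L_i(p^*)$, we have $\|\nabla F\|\le C\|G\|$. Hence $|F|^\tau\le C\|G\|$ there, with $\tau<1$.

Homogenize $G$ to degree two, and let $\nu$ be the normalized blow-up of the resulting ideal sheaf on $\mathbb P^{k+J}$. Over our neighborhood, the exceptional divisor has local equations $\chi$ with $|\chi|\asymp\|G\circ\nu\|$. Consider a branch of this divisor, of multiplicity $e\le D$. Along it, $F\circ\nu$ vanishes to order at least $e/\tau>e$, hence to order at least $e+1$.

Since $D(e+1)\ge(D+1)e$, the function $(F\circ\nu)^D/\chi^{D+1}$ has no pole in codimension one. By normality it is holomorphic. As $\nu$ is proper and surjective, $|F|^D\le C\|G\|^{D+1}$ on a smaller neighborhood. Now substitute $u_i=1/L_i(p)$. ∎

**Theorem 1.** *Under Assumption 1, for arbitrary nonnegative real counts and any positive start, $p^t$ converges to a stationary point $p^\infty$, and*

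$$\|p^t-p^\infty\|=O\big(t^{-2^{-5m}}\big).$$

*The implied constant depends on the data and on the start.*

*Proof.* Every individual is a whole side of some comparison, so $k\le2m$ and we may take $D=2^{5m}$.

On the simplex, some $p_j$ is at least $1/k$. Each $s$ wins alone, say $r>0$ times, in a comparison involving $j$, so $l(p)\ge r\log(1/(kp_s))$. Thus all normalized iterates, including those within a sweep, lie in a compact set of positive vectors. Lemma 1 therefore applies with fixed $\kappa$ and $\Gamma$. In particular the displacements $\Delta_t$ tend to zero, and all limit points are stationary.

Let $E_t=l(p^t)-\lim_u l(p^u)$ and $\tau=D/(D+1)$. By Lemma 2 and compactness, $\|\nabla l(p^t)\|\ge cE_t^\tau$ for large $t$. Lemma 1 then gives

$$E_t-E_{t+1}\ge cE_t^{\tau}\|\Delta_t\|,\qquad E_t-E_{t+1}\ge cE_t^{2\tau}.$$

By concavity of $x^{1-\tau}$, the first inequality gives $\sum_{u\ge t}\|\Delta_u\|\le CE_t^{1-\tau}$. The second gives $E_t=O(t^{-1/(2\tau-1)})$. Finally, $(1-\tau)/(2\tau-1)=1/(D-1)$. ∎

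## 3 Repeated Squaring by Team Comparisons

For $\alpha,\beta,v>0$ define

$$d_{\alpha,\beta}(v)=(\alpha+\beta)\log\frac{\alpha v+\beta}{\alpha+\beta}-\alpha\log v,\qquad\text{so that}\quad v\,d_{\alpha,\beta}'(v)=\frac{\alpha\beta(v-1)}{\alpha v+\beta}.\tag{3}$$

This function is nonnegative, vanishes only at $v=1$, and is convex in $\log v$. If $A/B=\alpha v/\beta$, then $-\log\big(A^\alpha B^\beta/(A+B)^{\alpha+\beta}\big)$ equals $d_{\alpha,\beta}(v)$ plus a constant.

A single comparison thus penalizes the violation of a linear equation between skills. To penalize a quadratic equation, we use the identity

$$y(x+y+z)+xz=(x+y)(y+z),\tag{4}$$

all of whose factors are team strengths. From now on, the same letter denotes a player or team and its strength.

### 3.1 A Small Example

Take individuals $x_j,z_j$ for $0\le j\le n$. For each $j<n$, record twenty games:

* $x_{j+1}$ beats each of $x_j$ and $z_j$ three times, and loses to each once;
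* $\{x_j,z_j,x_{j+1}\}$ beats $z_{j+1}$ three times;
* $\{x_j,z_j,z_{j+1}\}$ beats $x_{j+1}$ nine times.

Finally, $x_n$ and $z_n$ beat each other once.

**Proposition 1.** *For these $20n+2$ games, the uniform vector is the unique minimizer of $l$. There is a start with $x_0/z_0=5/3$ from which, for large $n$, Algorithm 1 changes every skill ratio by only a factor $1+o(1)$ during the first $2^{2^n}$ sweeps.*

*Proof.* Multiplying the probabilities and using (4), we find that $l$ is a constant plus

$$\sum_{j<n}\left[d_{3,1}\Big(\frac{x_{j+1}(x_j+z_j+x_{j+1})}{3x_jz_j}\Big)+3\,d_{3,1}\Big(\frac{x_j+z_j+z_{j+1}}{3x_{j+1}}\Big)\right]+d_{1,1}\Big(\frac{x_n}{z_n}\Big).$$

Suppose the $j$th bracket vanishes. Put $\xi_j=(x_j-z_j)/(x_j+z_j)$ and scale so that $x_j+z_j=2$. Then $x_{j+1}=y$ and $z_{j+1}=3y-2$, where

$$y=\sqrt{4-3\xi_j^2}-1,\qquad \tfrac34\xi_j^2\le1-y\le\xi_j^2.\tag{5}$$

So $\xi_{j+1}=(1-y)/(2y-1)$. This vanishes only if $\xi_j=0$, which proves uniqueness.

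Also $|\xi_{j+1}|\le2\xi_j^2$ when $|\xi_j|\le1/2$. Hence $\xi_0=1/4$ gives a positive point at which all brackets vanish and $l-\min l=-\log(1-\xi_n^2)\le4^{-2^n}$. At this point, the skills within any one comparison differ by a bounded factor.

As long as $w$ is within distance 1 of this start, $p_sb_s$ is bounded below. By Lemma 1, the squared steps of each coordinate then sum to $O(4^{-2^n})$. By the Cauchy–Schwarz inequality, $w$ moves by $O(\sqrt t\,2^{-2^n})$ in $t\le2^{2^n}$ sweeps. ∎

This example does not satisfy Assumption 1, and its start is specially chosen. We now remove both restrictions.

### 3.2 A Design with a Unique Stationary Point

Take $3n+2$ players, called *units*: $h$, then $x_j,y_j,z_j$ for $0\le j<n$, and finally $x_n$. Put

$$U_j=\{h\}\cup\{x_i,y_i,z_i:i<j\},\qquad K_j=|U_j|=3j+1,\qquad V_j=U_{j+1}\cup\{x_{j+1}\}.$$

**Table 1:** The basic design. The first five rows occur for each $j<n$.

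| $I^+$ | $I^-$ | $r$ | $r'$ |
|---|---|---|---|
| $\{x_j,z_j\}$ | $U_j$ | $800$ | $400K_j$ |
| $\{x_j\}$ | $\{y_j\}$ | $1$ | $3$ |
| $\{z_j\}$ | $\{y_j\}$ | $1$ | $3$ |
| $\{x_j,y_j,z_j\}$ | $U_j\cup\{x_{j+1}\}$ | $3$ | $0$ |
| $\{y_j\}$ | $V_j\setminus\{y_j\}$ | $1$ | $4(K_j+3)$ |
| $\{x_n\}$ | $U_n$ | $1$ | $K_n$ |

Drop the index $j$ and write $S=x+y+z$. The probabilities of rows two to five multiply to

$$\frac{(yS)^3\,xz}{((x+y)(y+z))^4}\cdot\left(\frac{(V-y)^{K+3}\,y}{V^{K+4}}\right)^4.$$

By (4), the negative log likelihood of Table 1 is therefore a constant plus

$$f=\sum_{j<n}\Big[400\,d_{2,K_j}(\sigma_j)+d_{3,1}(\omega_j)+4\,d_{K_j+3,1}(g_j)\Big]+d_{1,K_n}(X_n),\tag{6}$$

where

$$\sigma_j=\frac{K_j(x_j+z_j)}{2U_j},\qquad \omega_j=\frac{y_jS_j}{3x_jz_j},\qquad g_j=\frac{V_j-y_j}{(K_j+3)y_j},\qquad X_j=\frac{K_jx_j}{U_j}.$$

Up to scale, $X_0$ and the triples $(\sigma_j,\omega_j,g_j)$ form a smooth coordinate system. Indeed, scale level $j$ so that $U=K$. Then $x=X$ and $z=2\sigma-X$, and $y$ is the positive root of $y(2\sigma+y)=3\omega xz$. The next value of $X$ is

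$$X'=(K+3)\,\frac{(K+3)gH-(K+2)}{K+2+H},\qquad\text{where}\quad H=\frac{(K+2)y}{K+2\sigma}.\tag{7}$$

Here $X'$ has positive partial derivatives in $g$ and $H$, and equals 1 when $g=H=1$.

The *valley* is the curve on which all $\sigma_j,\omega_j,g_j$ equal 1. Put $\xi_j=X_j-1$. On the valley, $H=y$ is given by (5), and

$$\xi_{j+1}=G_j(\xi_j):=-\frac{(K_j+2)(K_j+4)(1-y)}{K_j+2+y},\qquad |G_j(\xi)|\le(3j+5)\xi^2.\tag{8}$$

Since $(j+2)(3j+5)\le10(j+1)^2$, induction gives

$$10(j+1)|\xi_j|\le(10|\xi_0|)^{2^j}\qquad\text{whenever }|\xi_0|\le1/20.\tag{9}$$

So each such $\xi_0=\xi$ determines a positive valley point $v(\xi)$ with $h=1$. We write

$$\zeta(\xi)=(10|\xi|)^{2^n}\le2^{-2^n}.$$

The mean $U_j/K_j$ changes between levels by the factor $1-(1-y)/(K_j+3)$. It follows from (5) and (9) that $v(1/25)$ has $x_0=1.04$, $z_0=0.96$, and all other units in $[0.99,1.01]$.

**Lemma 3.** *The only stationary points of $f$ are those at which all units have equal strength.*

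*Proof.* Fix a stationary point and use the coordinates above. Let $\lambda_j$ be minus the derivative of $d_{1,K_n}(X_n)$ with respect to $X_j$, computed through (7). Stationarity in $X_0$ gives $\lambda_0=0$.

At level $j$, scale so that $U=K$. Put $\varphi=\lambda_{j+1}H\,\partial X'/\partial H$, which has the sign of $\lambda_{j+1}$. Let $y_z$ be the derivative of $y$ in $z$ at fixed $x$ and $\omega$. Differentiating $yS=3\omega xz$ gives $y_z/y=(x+y)/(z(S+y))$. Hence

$$B:=\frac{y_z}{y}-\frac1{K+2\sigma}\quad\text{has the sign of}\quad K(x+y)-(z-x)S.\tag{10}$$

Stationarity in $g$ shows that $g-1$ has the sign of $\varphi$. By (3), stationarity in $\omega$ and in $\sigma$ reads

$$\frac{3(\omega-1)}{3\omega+1}=\frac{\varphi S}{S+y},\qquad\frac{400K(\sigma-1)}{K+2\sigma}=\sigma\varphi B.\tag{11}$$

By the chain rule, $\lambda_j$ has the sign of $\varphi(\sigma-x)$.

We claim that

$$\lambda_j(X_j-1)\ge0\ \text{ and }\ \lambda_{j+1}\neq0\quad\Longrightarrow\quad\lambda_{j+1}(X_{j+1}-1)>0.\tag{12}$$

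By (7), it suffices to show that $H-1$ has the sign of $\varphi$.

*Case $\varphi>0$.* Here $\omega>1$ and $(\sigma-x)(x-1)\ge0$. If $\sigma<1$, then $x\ge\sigma$, so $z\le x$ and $B>0$. This contradicts (11). Thus $1\le x\le\sigma\le z$, and $B\ge0$ by (11).

As a function of $z$, $y$ is concave, because its inverse $y(x+y)/(3\omega x-y)$ is increasing and convex. Its value at $z=x$ exceeds $x$, since $\omega>1$. Therefore

$$x<y-y_z(z-x)\le y\Big(1-\frac{z-x}{K+2\sigma}\Big)=y\,\frac{K+2x}{K+2\sigma}.$$

This gives $H>(K+2)x/(K+2x)\ge1$.

*Case $\varphi<0$.* Here $\omega<1$, so $y(2\sigma+y)<3xz\le3\sigma^2$ and $y<\sigma$. If $\sigma\le1$, it follows that $H<1$.

Suppose instead that $\sigma>1$ and $H\ge1$. Then $y>1$, and so $xz>1$. The first equation of (11) gives $|\varphi|<6$. The second gives $B<0$. Since $B>-1/(K+2\sigma)$, it also gives $400K(\sigma-1)<6\sigma$, so $\sigma<1.02$.

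Now $(z-x)^2=4(\sigma^2-xz)<0.41^2$, so $z<1.23<x+y$. Hence $(z-x)S<0.82(x+y)<K(x+y)$. By (10), $B>0$, a contradiction. This proves (12).

Starting from $\lambda_0=0$, (12) shows that $\lambda_j(X_j-1)\ge0$ for all $j$, with strict inequality when $\lambda_j\ne0$. But $\lambda_n=-d'_{1,K_n}(X_n)$ has the sign of $1-X_n$. Thus $\lambda_n=0$ and $X_n=1$.

Then every $\lambda_j$ vanishes, so the point lies on the valley. By (5) and (8), $\xi_n=0$ forces every $\xi_j=0$. ∎

## 4 Slow Convergence of Algorithm 1

We now turn Table 1 into data that satisfy Assumption 1 and lead the uniform start into a distant part of the valley.

**Theorem 2.** *There is a constant $c>0$ such that for every sufficiently large $n$ there are data with the following properties. They have $k=6n+4$ individuals, $m\le15n+7$ comparisons and $k^{O(1)}$ games, with integer counts, and they satisfy Assumption 1. The function $l$ has exactly one stationary point $p^*$ on the simplex, which is its global minimizer. The entries of $p^*$ differ by a factor of at most 9, and one individual $s^*$ has $p^*_{s^*}\ge(1+c)p_s^*$ for all $s\ne s^*$.*

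*Let Algorithm 1 start from the uniform vector, and put $t_0=\lceil30\log_2k\rceil$.*

*(a) For $t_0\le t\le2^{2^n}$, at least $k/2-1$ individuals $s$ have $p^t_s\ge(1+c)p^t_{s^*}$.*

*(b) For $t\ge t_0$, we have $l(p^t)-l(p^*)\le\exp(-t/k^{43})+k^{20}\,4^{-2^n}$.*

*(c) There is $c_n>0$ such that $\|p^t-p^*\|\ge c_n\,t^{-1/(2^{n+1}-2)}$ for all large $t$.*

Part (b) shows that the delay is not visible in the objective. The likelihood converges at a linear rate to about $2^n$ binary digits, while the top of the ranking stays wrong.

We have not tried to optimize the powers of $k$. In the rest of this section, $n$ is large and implied constants are absolute.

### 4.1 The Data

Replace each unit by a team of two consecutively numbered individuals, its *first* and *second* member. Record $k$ copies of Table 1. In addition, the two members of unit $u$ play $M=k^{30}$ games against each other, and the first member wins $\rho_uM$ of them.

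To choose $\rho_u$, let

$$\Psi(\rho)=\frac{1+\rho}{1-\rho+\rho^2}.$$

On $[0.1,0.2]$ we have $2\le\Psi'\le3$, and $\Psi$ takes all values in $[1.21,1.42]$. Choose $\rho_u\in[0.1,0.2]$ to be a multiple of $1/M$ with

$$\Psi(\rho_u)=1.3\,v_u(1/25)+O(1/M).\tag{13}$$

Then $\rho_u\ge\rho_{z_0}+0.01$ for every unit $u\ne z_0$.

Let $\pi_u$ be the first member's share of the strength of $u$. With KL denoting the binary Kullback–Leibler divergence,

$$E:=l-\min l=kf+M\sum_u\mathrm{KL}(\rho_u\,\|\,\pi_u),\tag{14}$$

where $f$ depends only on the unit strengths. By Lemma 3 there is one stationary point $p^*$. It gives the members of $u$ skills proportional to $\rho_u$ and $1-\rho_u$. The second member $s^*$ of $z_0$ is the best individual, by a factor of at least $1.01$.

We next change the games, without changing $l$, so that Assumption 1 holds. For teams $A\subset B$, the game "$A$ beats $B\setminus A$" has probability $q(A)/q(B)$. We associate this game with either of the steps $A\nearrow B$ and $B\searrow A$. Consider the steps

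$$\{s\}\nearrow(\text{the unit of }s),\qquad h\nearrow\{h,x_0,z_0\}\searrow x_0,\qquad x_n\nearrow V_{n-1},$$

$$x_j\nearrow\{x_j,y_j\}\searrow y_j,\qquad z_j\nearrow\{z_j,y_j\}\searrow y_j,\qquad y_j\nearrow V_j\searrow x_{j+1}.$$

Each upward step is a game that occurs at least $k$ times in the data. From any individual $s$, these steps form a path to $V_{n-1}$, the team of everyone, that uses no upward step twice. Telescoping along the path gives

$$\prod_{\text{upward}}P(\text{game})=\frac{p_s}{q(V_{n-1})}\prod_{\text{downward}}P(\text{game}).$$

For each $s$, delete one copy of every upward game on its path. Add the downward games, and one game in which $s$ beats all the others. The function $l$ is unchanged, and Assumption 1 now holds. The number of comparisons is at most

$$(5n+1)+(3n+2)+n+k=15n+7.$$

There are $O(k^3)$ games other than those within units, and each involves either both members of a unit or neither. Write $\rho^{(s)}=\rho_u$ if $s$ is the first member of $u$, and $\rho^{(s)}=1-\rho_u$ if it is the second. By (2), at every positive point,

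$$p_sa_s=\rho^{(s)}M+O(k^3),\qquad q(u)\,b_s=M+O(k^3).\tag{15}$$

### 4.2 The Gradient near the Valley

Write $\xi=\xi_0=x_0/h-1$. The next lemma says that the gradient is large until the floor of the valley is reached.

**Lemma 4.** *If $|\xi|\le1/20$ and $k^{20}\zeta(\xi)^2<E\le k^{-20}$, then $\|\nabla_wE\|\ge k^{-5}\sqrt E$.*

*Proof.* Call the logarithms of $\sigma_j,\omega_j,g_j$ and $X_n$ the *residuals* $R_a$, and write (6) as $f=\sum_a\psi_a(R_a)$. Each $\psi_a$ is convex, has minimum $0$ at $0$, and has second derivative between two positive absolute constants on $[-1,1]$. So $R_a$ and $\psi_a'(R_a)$ are $O(\sqrt E)$.

Scale so that $h=1$. Let $\tilde p$ have unit strengths $v(\xi)$ and shares $\rho_u$, and put $\delta=\log p-\log\tilde p$. We first bound $\delta$.

Differentiating (8) gives $|G_j'(x)|\le2(3j+5)|x|\le1$ for $|x|\le1/(10(j+1))$. By (9), the value $\tilde\xi_j$ at $\tilde p$ lies in the middle half of this interval. While $\xi_j$ is in the interval, (7) gives $\xi_{j+1}=G_j(\xi_j)+O(k\sqrt E)$. Induction on $j$, using $\sqrt E\le k^{-10}$, shows that $\xi_j$ stays in the interval and that

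$$|\xi_j-\tilde\xi_j|=O(k^2\sqrt E).$$

Consequently the ratios of $x_j$, $y_j$, $z_j$ and $U_{j+1}/K_{j+1}$ to $U_j/K_j$ are within $O(k^2\sqrt E)$ of their values at $\tilde p$. Also $|\pi_u-\rho_u|\le\sqrt E$ by (14) and Pinsker's inequality. Multiplying over the levels yields $\|\delta\|=O(k^3\sqrt E)$.

Up to a constant, each residual is a signed sum of at most four logarithms of team strengths. Its second derivative along $\delta$ is therefore $O(\|\delta\|^2)$, and

$$\nabla_wR_a\cdot\delta=R_a(p)-R_a(\tilde p)+O(\|\delta\|^2).$$

All residuals vanish at $\tilde p$ except $\log X_n$, which has absolute value at most $\zeta(\xi)$ by (9). Convexity gives $\psi_a'(R_a)R_a\ge\psi_a(R_a)$.

Each KL term in (14) is convex in $w$ and vanishes at $\tilde p$. So its derivative along $\delta$ is at least its value. Adding all terms,

$$\nabla_wE\cdot\delta\ge E-O\big(k\sqrt E\,\zeta(\xi)\big)-O\big(k^8E^{3/2}\big)\ge E/2.$$

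The lemma follows because $\nabla_wE\cdot\delta\le k\|\nabla_wE\|\,\|\delta\|$. ∎

### 4.3 Proof of Theorem 2

We run the algorithm without normalization, starting from all skills equal to 1. Let $E_t$ and $\xi^t$ be the values of $E$ and $\xi$ after $t$ sweeps, and let $\Delta_t$ be the displacement of $w$ in the next sweep.

**The first $t_0$ sweeps.** By (15), each update sets $p_s$ to $\rho^{(s)}q(u)(1+O(k^3/M))$. Without the error factor, a sweep acts on the two skills of a unit by

$$a'=\rho(a+b),\qquad b'=(1-\rho)(a'+b).$$

This positive linear map fixes $(\rho,1-\rho)$ and preserves $\rho a+b$. Its other eigenvalue is $\rho(1-\rho)\le1/4$. From $(1,1)$ it therefore converges to $\Psi(\rho)(\rho,1-\rho)$, with error $O(4^{-t})$.

By positivity, the error factors accumulate to at most $(1+O(k^3/M))^{2t}$. So after $t_0$ sweeps, every skill is within a factor $1+O(\varepsilon)$ of

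$$\hat p_s=\rho^{(s)}\Psi(\rho_u),\qquad\text{where}\quad\varepsilon=k^3(\log M)/M.$$

By (9), (13) and (14),

$$\xi^{t_0}=\tfrac1{25}+O(\varepsilon),\qquad E_{t_0}=O\big(kM\varepsilon^2+k4^{-2^n}\big)\le k^{-22}.$$

**Estimates for later sweeps.** Since $E$ never increases, the shares stay within $o(1)$ of $\rho_u$, even during a sweep. By (15), Lemma 1 applies for all $t\ge t_0$ with $\Gamma=2$, $\kappa=M/20$ and $N=O(kM)$. In particular $E_t-E_{t+1}\ge\|\Delta_t\|^2$. The Cauchy–Schwarz inequality gives

$$\sum_{i=t'}^{t-1}\|\Delta_i\|\le\sqrt{(t-t')\,E_{t'}}\qquad(t_0\le t'<t).\tag{16}$$

Thus all steps are $o(1)$. While $|\xi^t|\le1/20$, we have $|\xi^{t+1}-\xi^t|\le3\|\Delta_t\|$.

Call a time $t\ge t_0$ with $|\xi^t|\le1/20$ *steep* if $E_t>k^{20}\zeta(\xi^t)^2$, and *flat* otherwise. At a steep time, Lemmas 1 and 4 give

$$E_t-E_{t+1}\ge\Omega(M)\|\Delta_t\|^2,\qquad\|\Delta_t\|\ge\Omega\big(k^{-6}M^{-1}\big)\sqrt{E_t}.$$

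Hence

$$\|\Delta_t\|\le k^7\big(\sqrt{E_t}-\sqrt{E_{t+1}}\big),\qquad E_{t+1}\le(1-k^{-43})E_t.\tag{17}$$

So a run of steep times beginning at $t'$ has total displacement at most $k^7\sqrt{E_{t'}}\le k^{-4}$.

By Theorem 1 and uniqueness of the stationary point, $\xi^t\to0$. The run of steep times beginning at $t_0$, which may be empty, keeps $\xi^t$ near $1/25$. It must therefore end at a flat time $t_1$, and $E_{t_1}\le k^{20}4^{-2^n}$. Together with the second inequality of (17), this proves (b).

**Proof of (a).** By (16), the total displacement between times $t_0$ and $2^{2^n}$ is at most

$$k^{-4}+\sqrt{2^{2^n}k^{20}4^{-2^n}}=o(1).$$

Throughout this period, every skill is within a factor $1+o(1)$ of $\hat p_s$. For a second member, $\hat p_s=(1-\rho_u)\Psi(\rho_u)$. On $[0.1,0.2]$,

$$\frac{d}{d\rho}\big[(1-\rho)\Psi(\rho)\big]=\frac{1-4\rho+\rho^2}{(1-\rho+\rho^2)^2}\ge0.24.$$

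Thus $\hat p$ orders the second members in the reverse of their order under $p^*$. Since $\rho_u\ge\rho_{z_0}+0.01$ for $u\neq z_0$, each of the other $k/2-1$ second members exceeds $s^*$ by a constant factor.

**Proof of (c).** Let $t_2-1$ be the last time at which $|\xi^t|>1/30$. Then $|\xi^{t_2}|=1/30-o(1)$, and every time from $t_2$ on is steep or flat. As before, there is a first flat time $t_3\ge t_2$, and $|\xi^{t_3}|\ge1/32$.

Let $t'\ge t_3$ be a flat time. Consider the times up to and including the next flat time, or all later times if there is none. By (16) and (17), at these times $\xi^t$ differs from $\xi^{t'}$ by at most

$$3(1+k^7)\sqrt{E_{t'}}\le k^{18}\zeta(\xi^{t'})\le|\xi^{t'}|/4.\tag{18}$$

The last inequality uses $\zeta(\xi)\le10|\xi|\,2^{1-2^n}$. By induction over flat times, $\xi^t\neq0$ for all $t\ge t_3$.

Now take $t\ge t_3$ so large that $\eta=|\xi^t|\le1/64$. Let $t'$ be the last flat time in $[t_3,t]$ with $|\xi^{t'}|\ge2\eta$. By (18), there is another flat time in $(t',t]$, since otherwise $\eta\ge\frac34\cdot2\eta$. At the first such time $|\xi|<2\eta$, so (18) gives $|\xi^{t'}|\le3\eta$. Then (16) yields

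$$\eta\le|\xi^{t'}-\xi^t|\le3\sqrt{t\,E_{t'}}\le3k^{10}\sqrt t\,(30\eta)^{2^n}.$$

Hence $\eta\ge c_nt^{-1/(2^{n+1}-2)}$. On the simplex, $\xi$ is Lipschitz near $p^*$ and vanishes at $p^*$, so (c) follows. ∎

## 5 The Worst-Case Exponent

Consider all data sets with at most $m$ comparisons that satisfy Assumption 1, and all positive starts. Let $\gamma(m)$ be the supremum of the exponents $\gamma$ for which Algorithm 1 always has $\|p^t-p^\infty\|=O(t^{-\gamma})$. The constant may depend on the data and on the start. Theorems 1 and 2(c) bound $\gamma(m)$ from both sides.

**Theorem 3.** *For all sufficiently large $m$,*

$$2^{-5m}\le\gamma(m)\le2^{-\lfloor(m-7)/15\rfloor}.$$

*The same bounds hold if we allow only integer counts, the uniform start, and data with a unique stationary point.*

These are worst-case statements. The construction depends on exact cancellations among the counts, so it says nothing about typical data sampled from the model. Theorem 2 uses large teams, while Proposition 1 uses teams of at most three but lacks Assumption 1 and the uniform start. The lower bounds concern Algorithm 1 and are not hardness results for the estimation problem. The two bounds in Theorem 3 agree only up to the constant that multiplies $m$.

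To conclude, under Assumption 1 the convergence theorem of [11] can be strengthened to convergence of the whole sequence at a power rate. The best general exponent is $2^{-\Theta(m)}$, and a unique stationary point does not prevent a doubly exponential wait for the correct winner.
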